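\documentclass{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{conj}{Conjecture}
\newcommand\R{{\mathbb R}}
\newcommand\Ex{{\mathbb E}}
\newcommand\pr{{\mathbb P}}
\newcommand\one{{\mathbf 1}}
\newcommand\vep{\varepsilon}
\newcommand\whp{\textbf{whp}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Singularity of random geometric graphs]{The singularity threshold of a random geometric graph on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Place $n$ independent uniform points on the unit torus of fixed dimension $d\ge2$, and join those within distance $r\le1/100$. Suppose that $a=nr^d$, which is of the order of the mean degree, is at least a fixed positive power of $n$. We show that the adjacency matrix, and hence the transition matrix of the simple random walk, has its singularity threshold at $a=n^{1/\kappa}$, where $\kappa=4$ for $d=2$ and $\kappa=2d+1$ for $d\ge3$. At the threshold the nullity is asymptotically Poisson. With probability tending to one, it is of order $n/a^\kappa$ below the threshold and zero above it. Above the threshold, again with probability tending to one, every adjacency eigenvector with eigenvalue other than $-1$ is non-zero at all but $o(n)$ vertices.
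\end{abstract}
\maketitle

\section{Introduction}
Let $X_1,X_2,\dots$ be independent uniform points of $(\R/\mathbb Z)^d$. Join distinct $i,j\le n$ when $|X_i-X_j|\le r=r(n)$. We write $A$ for the adjacency matrix of this graph and $P$ for the transition matrix of its simple random walk. Throughout, $d\ge2$ and $\vep>0$ are fixed, and
\begin{equation}\label{eq:hyp}
r\le1/100,\qquad a:=nr^d\ge n^\vep .
\end{equation}
The abbreviation \whp{} means with probability tending to one.

Rai \cite{Rai} compared the spectral measure of $P$, for points in a cube, with that of the walk on a grid. When the degrees grow, both measures tend to the point mass at $0$, because $n^{-1}\operatorname{Tr}P^2$ is at most the reciprocal of the minimum degree. We ask how many eigenvalues are \emph{equal} to $0$, and in particular whether $P$ is invertible. Since $\ker P=\ker A$, this is the singularity problem for the random geometric graph.

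An Erd\H{o}s--R\'enyi graph becomes non-singular at the connectivity threshold. The geometric graph stays singular for much longer. Put
\[
\kappa:=\min(3d-2,\,2d+1)=\begin{cases}4,&d=2,\\2d+1,&d\ge3.\end{cases}
\]

\begin{thm}\label{thm:main}
Assume \eqref{eq:hyp}. There are deterministic numbers $\theta_n\asymp n/a^\kappa$ with the following properties.
\begin{enumerate}
\item If $\theta_n$ is bounded, the total variation distance between the law of $\dim\ker A$ and the Poisson law of mean $\theta_n$ tends to $0$.
\item If $\theta_n\to\infty$, then $\theta_n^{-1}\dim\ker A\to1$ in probability.
\end{enumerate}
In particular, $\pr\{A\text{ is invertible}\}=e^{-\theta_n}+o(1)$.
\end{thm}

Two configurations account for $\kappa$. One has three very close pairs of points at the corners of an equilateral triangle of side about $r$. The other has two such pairs forming a thin rectangle. These are easy to count. The difficulty is to exclude null vectors of large support, and our argument for this describes the other eigenvectors too.

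\begin{thm}\label{thm:vec}
Assume \eqref{eq:hyp}. There is $C=C(d,\vep)$ such that the following hold.
\begin{enumerate}
\item For each $\delta>0$, \whp{} every eigenvector of $A$ with eigenvalue $\lambda\ne-1$ either has at least $(1-\delta)n$ non-zero entries, or is a sum of $\lambda$-eigenvectors with at most $C$ non-zero entries each.
\item If $n/a^\kappa\to0$, then \whp{} the second alternative never occurs.
\item For every deterministic real sequence $\lambda_n\ne-1$, \whp{} $\ker(A-\lambda_n)$ is spanned by vectors with at most $C$ non-zero entries.
\end{enumerate}
\end{thm}

Above the threshold, therefore, the resolvent of $A$ exists \whp{} at any prescribed point other than $-1$.

\subsection{Related work}
Costello, Tao and Vu \cite{CTV} proved that dense random symmetric $0$--$1$ matrices are \whp{} invertible. The rank of sparser Erd\H{o}s--R\'enyi graphs was found in \cite{CV,BLS,GKSS}, and random regular graphs were treated in \cite{Huang}. For matrices with essentially independent entries, \cite{RV} gives quantitative statements in the spirit of Theorem \ref{thm:vec}(2). These results do not apply here. Given all the other points, a row of $A$ can take only polynomially many values, and its entries are strongly dependent.

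For geometric graphs, work since \cite{Rai} has addressed limiting spectral measures \cite{Bor,HCA}, extreme eigenvalues \cite{AABR} and fluctuations of linear statistics \cite{HNO}. Exact eigenvalues caused by small motifs, above all the eigenvalue $-1$ from vertices with the same closed neighbourhood, are studied in \cite{BEJ,NGB,DK,SD}. Motifs give lower bounds on multiplicities. We know of no earlier proof of invertibility in a fixed dimension $d\ge2$, even for a small constant $r$.

The separation of sparse from spread null vectors, and the use of decoupling when a vertex is added, follow the plan of \cite{CTV,CV}. We also use Lindeberg's replacement method, a sampling argument in the style of Clarkson and Shor \cite{CS}, and Falconer's observation \cite{Fal} on density points of sets avoiding unit distances. The main new steps are a Littlewood--Offord theorem for arrangements of spheres (Lemma \ref{lem:LO}) and a unique continuation principle (Proposition \ref{prop:dich}).

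\section{Proof of the main theorems}
Dilate the torus by $1/r$, so that the connection radius is $1$ and the points have intensity $a$. Put $L=\log n$, and let $\sigma$ be surface measure on the unit sphere. Constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ and $\vep$. For $v\in\R^n$ define
\[
f_v(x):=\sum_j v_j\one\{|x-X_j|\le1\}.
\]
The $i$th row of $Av=\lambda v$ reads
\begin{equation}\label{eq:row}
f_v(X_i)=(\lambda+1)v_i .
\end{equation}
Fix a deterministic sequence $\lambda_n\ne-1$. A \textbf{solution} is a non-zero vector satisfying \eqref{eq:row} for all $i\notin E$, where either $E=\emptyset$ and $\lambda\neq-1$ is arbitrary, or $E$ consists of the last three labels and $\lambda=\lambda_n$.

We show that the support of a solution is either almost everything or very sparse. We then exclude the first case for a prescribed eigenvalue, and classify the second.

Fix a maximal $1$-separated set of \textbf{centres}; there are $O(n/a)$ of them. Once a centre is chosen we take it as origin and write $B_R$ for the ball of radius $R$ about it. A label $i$ is \textbf{local} if $X_i\in B_{10}$. Given a sequence of centres, sets of labels $S=S_n$ have \textbf{density} $\rho$ if $a^{-1}\sum_{i\in S}\delta_{X_i}\to\rho\,dx$ weakly on $B_{10}$. By Lemma \ref{lem:reg}(1), any such sequence has a density $0\le\rho\le1$ along a subsequence. The limit statements below hold on one event of probability one, simultaneously for all subsequences and all choices of centres, sets and vectors.

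A \textbf{rule} is a measurable prescription of a set $Z\subset B_{10}$ from the following data: $n$, a centre, a set $T$ of local labels, a colouring of the local labels with a fixed number $q$ of colours, an integer in $[0,n]$, and the positions $X_i$ for $i\notin T$. We use only countably many rules.

\begin{lem}\label{lem:rule}
For all $\delta>0$ and $q$ there is $\zeta>0$ such that, for any rule, a.s.\ for all large $n$ and all data,
\[
\vol Z\le\zeta\quad\Longrightarrow\quad\#\{i\in T:X_i\in Z\}<\delta a .
\]
\end{lem}
\begin{proof}
Condition on the set of local labels and on the positions of the other points. Outside an event of probability $e^{-a}$ there are $N\le Ca$ local labels, and their points are independent and uniform in $B_{10}$. For fixed discrete data the points of $T$ are independent of $Z$. The implication thus fails with probability at most $2^N(C\zeta)^{\delta a}$. There are at most $(n+1)(2q)^N$ choices of data. For small $\zeta$ the total over all centres is $O(n^2e^{-a})$, which is summable.
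\end{proof}

In the next lemma the weights $v$ may depend arbitrarily on the sample.

\begin{lem}\label{lem:LO}
If the supports of vectors $v\in\R^n$ have density $\rho$, then
\[
\vol\{x\in B_8: f_v(x)=0,\ (\sigma*\rho)(x)>0\}\to0 .
\]
\end{lem}
\begin{proof}
Fix an integer $m\ge1$ and a finite union $W\subset B_8$ of rational boxes. Put $h=(m/a)e_1$, and let $\ell^+$ and $\ell^-$ be the indicators of the lunes
\[
\{z:|z+h|\le1<|z|\}\quad\text{and}\quad\{z:|z|\le1<|z+h|\}.
\]
These have volume $O(m/a)$. For complex $u_j$ of modulus one and local $j$, set
\[
\phi_j(x)=1+(u_j-1)\ell^+(x-X_j)+(u_j^{-1}-1)\ell^-(x-X_j).
\]
Let $\chi_\eta$ be a standard mollifier of rational radius $\eta<1/2$. Define $\tilde\phi_j$ in the same way from $\tilde\ell^\pm=\ell^\pm*\chi_\eta$. All these factors have modulus at most one. We claim that
\begin{equation}\label{eq:repl}
\lim_{\eta\to0}\limsup_{n\to\infty}\ \sup_u\Bigl|\int_W\Bigl(\prod_j\phi_j-\prod_j\tilde\phi_j\Bigr)\Bigr|=0 .
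\end{equation}

At a cost $O(m/q)$, round the $u_j$ to $q$th roots of unity, which we regard as colours. Split the local labels into residue classes $T_1,\dots,T_J$ modulo $J\ge m$, and replace $\phi_j$ by $\tilde\phi_j$ one class at a time. The $b$th step costs
\[
\int\Phi_b\Bigl(\prod_{j\in T_b}\phi_j-\prod_{j\in T_b}\tilde\phi_j\Bigr),
\]
where $|\Phi_b|\le\one_W$, and $\Phi_b$ is determined by the colours and the points outside $T_b$.

We linearise both products. If $N_b(x)$ counts the lunes of class $b$ containing $x$, then
\[
\Bigl|\prod_{T_b}\phi_j-1-\sum_{T_b}(\phi_j-1)\Bigr|\le6(N_b-1)_+ .
\]
Given the local labels, $\int_{B_8}(N_b-1)_+$ has mean $O(m^2/J^2)$, and moving one point changes it by $O(m/a)$. By the bounded differences inequality it is a.s.\ $O(m^2/J^2)+o(1)$, uniformly in the centre. Lemma \ref{lem:reg}(1) gives $\sum_{T_b}|\tilde\phi_j-1|\lesssim m/J$ on $B_8$ for large $n$, so the second product also has linearisation error $O(m^2/J^2)$.

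The linear terms contribute at most $2a^{-1}\sum_{j\in T_b}\Psi_b(X_j)$, where
\[
\Psi_b(y)=\sum_\pm\Bigl|a\int\Phi_b(x)(\ell^\pm-\tilde\ell^\pm)(x-y)\,dx\Bigr|\lesssim m .
\]
By Plancherel's theorem and Lemma \ref{lem:lune}, $\|\Psi_b\|_2$ is arbitrarily small when $\eta$ is small and $n$ large, whatever $\Phi_b$ is. Lemma \ref{lem:rule}, applied to $Z=B_{10}\cap\{\Psi_b>\delta\}$, then bounds the linear terms by $O(m\delta)$. The total error is $O(m/q+m^2/J+Jm\delta)$. Choosing $q$ and $J$, then $\delta$, then $\eta$, proves \eqref{eq:repl}.

Take $u_j=e^{itv_j}$ and average over $t\in[-R,R]$, with $R\to\infty$. The first product averages to $\one\{f_v(x+h)=f_v(x)\}$. The second averages to the probability that $\sum_jv_jY_j=0$, where the $Y_j\in\{0,\pm1\}$ are auxiliary independent variables equal to $\pm1$ with probabilities $\tilde\ell^\pm(x-X_j)=o(1)$.

The Kolmogorov--Rogozin inequality \cite{Rog} says that the atoms of a sum of independent real variables have mass at most $C(\sum_j(1-p_j))^{-1/2}$, where $p_j$ is the largest atom of the $j$th variable. Here $\sum_j(1-p_j)\to m(\chi_\eta*\gamma)(x)$, with $\gamma=(|\omega_1|\sigma)*\rho$. Letting $\eta\to0$, we obtain
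\[
\limsup_n\vol\{x\in W:f_v(x+h)=f_v(x)\}\le I_m:=\int_W\min\bigl(1,C(m\gamma)^{-1/2}\bigr).
\]
Since $I_m$ decreases in $m$, the same bound holds for each fixed positive multiple of $h$. Apply the Cauchy--Schwarz inequality to $M^{-1}\sum_{l=1}^M\one\{f_v(x+lh)=0\}$ on $W$. This gives
\[
\limsup_n\vol(W\cap\{f_v=0\})^2\lesssim M^{-1}+I_m .
\]
As $M,m\to\infty$ the right side tends to $\vol(W\cap\{\gamma=0\})$. The sets $\{\gamma>0\}$ and $\{\sigma*\rho>0\}$ agree a.e., so it remains to let $W$ approximate $B_8\cap\{\gamma>0\}$.
\end{proof}

\begin{lem}\label{lem:fresh}
Let a subspace $V\subset\R^n$ be given by a fixed prescription from the data of a rule. Suppose $f_w(X_i)=0$ for all $w\in V$ and $i\in T$. If $T$ has density $\rho_T$, and the support of some $v\in V$ has density $\rho$, then $\rho_T=0$ a.e.\ on $\Omega:=B_8\cap\{\sigma*\rho>0\}$.
\end{lem}
\begin{proof}
Given $\delta$, take $\zeta\le\delta$ from Lemma \ref{lem:rule}. Choose a finite union $W\subset B_8$ of rational boxes with $\vol(W\triangle\Omega)<\zeta/2$. By Lemma \ref{lem:LO}, the set
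\[
Z=\{x\in W:f_w(x)=0\text{ for all }w\in V\}
\]
eventually has volume at most $\zeta$. It contains every point of $T$ in $W$. Hence $\int_W\rho_T\le\delta$, and $\int_\Omega\rho_T\le2\delta$.
\end{proof}

For a set $D$ of labels let $A_{-D}$ be $A$ with the rows and columns of $D$ deleted. We extend its eigenvectors by zero on $D$.

\begin{lem}\label{lem:rank}
Uniformly in the centre, in $\lambda\ne-1$ and in sets $D$ of local labels, the restriction of $\ker(A_{-D}-\lambda)$ to the points of $B_6$ has dimension $o(a)$.
\end{lem}
\begin{proof}
Otherwise, along a subsequence, $U=\ker(A_{-D}-\lambda)$ projects onto $\R^I$ for a set $I$ of at least $\delta a$ points of $B_6$. Halve $I$ within each cell of a slowly refining grid. After passing to a subsequence, $I$ is a disjoint union $T\cup I'$ of sets with a common density $\rho_T$.

Let $V=\ker(A_{-(D\cup T)}-\lambda)$. For $i\in T$, some vector of $U$ restricts to the $i$th unit vector on $T$. By symmetry, row $i$ of $A_{-D}-\lambda$ is then a combination of rows outside $T$. Therefore
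\[
V=\{w\in U:w|_T=0\}.
\]
In particular $V$ projects onto $\R^{I'}$, and $f_w$ vanishes on $T$ for all $w\in V$.

Let $S$ be the union of the supports of vectors in $V$. It is the support of a generic such vector, and we may assume it has a density $\rho$. The space $V$ is specified by the positions outside $T$, a colouring that marks $D$, and the index of $\lambda$ in the spectrum of $A_{-(D\cup T)}$. Lemma \ref{lem:fresh} gives $\int\rho_T(\sigma*\rho)=0$.

Choose compact sets $F\subset\{\rho_T>0\}$ and $F'\subset\{\rho>0\}$, consisting of Lebesgue density points of these two sets and omitting volume at most $\delta/10$ from each. By Lemma \ref{lem:unit}, no point of $F$ is at distance $1$ from a point of $F'$. By compactness, for some $\eta>0$ no distance between their $\eta$-neighbourhoods lies in $[1-\eta,1+\eta]$.

Consider the matrix $(\one\{|X_i-X_j|\le1\})_{i\in I',j\in S}$. Only local columns are non-zero. Delete the rows whose points are outside the first neighbourhood and the local columns whose points are outside the second. This removes at most $(\delta/5+o(1))a$ rows and columns. Any two remaining rows whose points are within $\eta$ of each other are equal. The original matrix thus has rank at most $(\delta/5+o(1))a$.

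By \eqref{eq:row}, however, this matrix sends $w\in V$ to $(\lambda+1)w|_{I'}$. Its rank is therefore $|I'|\ge(\delta/2-o(1))a$, a contradiction.
\end{proof}

\begin{prop}\label{prop:dich}
A.s.\ there are $\delta_n\to0$ such that every solution $v$ is of one of two kinds:
\begin{enumerate}
\item \textbf{extended}: $v$ vanishes at no more than $\delta_na$ points of each ball $B_3$, and $\{f_v=0\}$ fills at most a fraction $\delta_n$ of the torus;
\item \textbf{sparse}: $v$ is non-zero at no more than $\delta_na$ points of each ball $B_3$.
\end{enumerate}
\end{prop}
\begin{proof}
Take centres and solutions whose supports have a density $\rho$. Let $D$ consist of the labels in $B_5$ outside $E\cup\supp v$. Let $U$ be the space of vectors vanishing on $D$ and satisfying \eqref{eq:row} outside $D\cup E$. It contains $\ker(A_{-D}-\lambda)$ with codimension at most $3$, so its restriction to $B_6$ has dimension $o(a)$ by Lemma \ref{lem:rank}.

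The functionals $w\mapsto f_w(X_i)$, $i\in D$, depend only on this restriction. On $U$ they are therefore spanned by those from a set $D_0\subset D$ of size $o(a)$. Put
\[
T=D\setminus D_0,\qquad V=\{w\in U:f_w=0\text{ on }D_0\}.
\]
Then $v\in V$, and every $f_w$ with $w\in V$ vanishes on $T$. The space $V$ is specified by the data of a rule, because $\lambda$ is either $\lambda_n$ or an eigenvalue of $A_{-D}$. Since $T$ has density $1-\rho$ on $B_5$, Lemma \ref{lem:fresh} yields
\begin{equation}\label{eq:spread}
\rho=1\quad\text{a.e.\ on }B_5\cap\{\sigma*\rho>0\}.
\end{equation}

Let $H=\{\rho>0\}$. By \eqref{eq:spread}, $\one_H(x)=\one_H(x+\omega)$ for $dx\,d\sigma(\omega)$-almost every pair with $x,x+\omega\in B_5$. Apply this twice. As $d\ge2$, the measure $\sigma*\sigma$ has an a.e.\ positive density on the ball of radius $2$, so $\one_H$ is a.e.\ constant on $B_5$. By \eqref{eq:spread} again, $\rho=0$ a.e.\ on $B_3$ or $\rho=1$ a.e.\ on $B_3$.

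This holds for every subsequential limit. So, uniformly over centres and solutions, either the support or its complement has $o(a)$ points in $B_3$. Centres at distance at most $2$ must make the same choice, as their balls share $\gtrsim a$ points. By connectedness all centres make the same choice. The assertion about $\{f_v=0\}$ follows from Lemma \ref{lem:LO}, since the balls $B_1$ cover the torus.
\end{proof}

Let $K$ be the constant of Lemma \ref{lem:reg}(4), and put $\tau=L^{14K^2}/a$.

\begin{prop}\label{prop:groups}
A.s.\ for large $n$, the support of every sparse solution splits into \textbf{groups} of between $2$ and $K$ points, each of diameter at most $\tau$, such that the entries in each group sum to zero.
\end{prop}
\begin{proof}
We first show that, for a small constant $c$, a solution with at most $k$ non-zero local entries, where $L\le k\le ca$, satisfies
\begin{equation}\label{eq:small}
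\vol(B_8\cap\{f_v\ne0\})\lesssim(k/a)\log(a/k).
\end{equation}
Let $S$ be the local part of its support. Let $V$ consist of the $w\in\R^S$ for which $f_w$ vanishes at all points of $B_8$ with labels outside $S\cup E$. A set $S'$ of at most $k$ of these conditions already defines $V$. The set $B_8\cap\bigcup_{w\in V}\{f_w\ne0\}$ is determined by the points of $S\cup S'$, and the other local points outside $E$ avoid it.

Given the local labels, there are at most $(Ca/k)^{2k}$ pairs $(S,S')$. For each, a set of volume $u$ is avoided with probability at most $e^{-c'au}$. As $k\ge L$, a union bound over the pairs, $k$ and the centres proves \eqref{eq:small}, a.s.\ for large $n$.

Now let $v$ be sparse, and choose the centre that maximises the number $k$ of support points in $B_3$. Then $k=o(a)$ and $|S|\lesssim k$. Suppose $k\ge L^{12}$. By Lemma \ref{lem:reg}(3), at least $k/2$ support points $X_j\in B_3$ have no other point within $L^5/a$. Put
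\[
g=\min\bigl(c(ak)^{-1/2},\,L^3/a\bigr).
\]
For such a $j$, call a direction $\omega$ free if $X_j+\omega$ is farther than $3g$ from the unit sphere about every other support point. Let $\psi=\psi_{3g}$ be as in Lemma \ref{lem:collar}. By Lemma \ref{lem:reg}(2), the number of $i$ with $\psi(X_i-X_j)>t$ is $O(at^{-2}+L)$ for $t\ge1$. Integrating in $t$, we find that the directions which are not free have measure
\[
\lesssim g\sum_{i\in S\setminus\{j\}}\psi(X_i-X_j)\lesssim g\sqrt{ak}+gL\bigl(aL^{-5}+g^{-1/2}\bigr)\le c+o(1).
\]
For small $c$, at least half of the directions are thus free.

In a free direction, $f_v$ is constant on each half of the segment $\{X_j+t\omega:|t-1|<g\}$, and the two values differ by $v_j\ne0$. Free segments belonging to different $j$ are disjoint. Hence $\vol(B_8\cap\{f_v\ne0\})\gtrsim kg$. With \eqref{eq:small} this gives $\min(\sqrt{a/k},L^3)\lesssim\log(a/k)$, which is false when $k=o(a)$. So $k<L^{12}$, and for every centre
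\begin{equation}\label{eq:tiny}
\vol(B_8\cap\{f_v\ne0\})\lesssim L^{13}/a .
\end{equation}

Join support points within distance $a^{-3/4}$. By Lemma \ref{lem:reg}(4), the components have at most $K$ points. For each component choose $t=L^{14l}/a$, with $1\le l\le K^2$, so that none of its internal distances lies in $(t,L^{14}t]$. The component splits into sets $G$ of diameter at most $t$, each farther than $L^{14}t$ from the rest of the support.

Fix $j\in G$. By Lemma \ref{lem:collar}, the segment $\{X_j+u\omega:|u-1|<2t\}$ meets a unit sphere about a support point outside $G$ only for directions of total measure $O(L^{12}(L^{-14}+\sqrt t))=o(1)$. In the remaining directions, the values of $f_v$ on the innermost and outermost quarters of the segment differ by $\sum_Gv_i$. If this sum were non-zero, $\{f_v\ne0\}$ would have volume $\gtrsim t\ge L^{14}/a$ near $X_j$, contrary to \eqref{eq:tiny}. So the sum vanishes, and $|G|\ge2$.
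\end{proof}

Whether a new vertex enlarges the kernel depends on a quadratic form in its row. By exposing two vertices at once we reduce this to the linear statement already proved.

\begin{prop}\label{prop:noext}
With probability tending to one, $\ker(A-\lambda_n)$ contains no extended vector.
\end{prop}
\begin{proof}
An extended vector has at least $n/2$ non-zero entries. By exchangeability it suffices to show that \whp{} no kernel vector is non-zero at both of the last two labels.

Condition on the first $n-2$ points. Let $M$ be their adjacency matrix minus $\lambda_n$, and $M^+$ its Moore--Penrose inverse. Let $\xi(x)$ be the indicator vector of those points within distance $1$ of $x$, and $\pi(x)$ its orthogonal projection on $\ker M$. Put
\[
s(x,y)=\one\{|x-y|\le1\}-\xi(x)^{\mathrm T}M^+\xi(y),\qquad
s_0(x)=-\lambda_n-\xi(x)^{\mathrm T}M^+\xi(x).
\]
Suppose the last two points are $x,y$, and a kernel vector has entries $\alpha,\beta\ne0$ there. The first $n-2$ rows give $\alpha\pi(x)+\beta\pi(y)=0$. They also show that its other entries are $-M^+(\alpha\xi(x)+\beta\xi(y))+u$ with $u\in\ker M$. The last two rows become
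\begin{align*}
\alpha s_0(x)+\beta s(x,y)+\langle\pi(x),u\rangle&=0,\\
\alpha s(x,y)+\beta s_0(y)+\langle\pi(y),u\rangle&=0 .
\end{align*}
If $\pi(x)=0$, it follows that
\[
\pi(y)=0,\qquad s(x,y)=\pm|s_0(x)|^{1/2}|s_0(y)|^{1/2}.
\]
Otherwise, add $\alpha$ times the first row to $\beta$ times the second. With a common choice of sign,
\[
\pi(y)=\pm\frac{|\pi(y)|}{|\pi(x)|}\pi(x),\qquad
s(x,y)=\pm\frac12\Bigl(s_0(x)\frac{|\pi(y)|}{|\pi(x)|}+s_0(y)\frac{|\pi(x)|}{|\pi(y)|}\Bigr).
\]
The pairs in question are thus covered by four sets $\mathcal E$. On each, $(\pi(y),s(x,y))$ is a linear function, depending on $x$, of a vector $H(y)\in\R^2$. We may take $H=(|s_0|^{1/2},0)$ in the first case and $H=(|\pi|,s_0/|\pi|)$ in the second, with $H=0$ where this is undefined.

Fix one of the four sets, and let $e$ be its normalised measure. Take independent uniform points $x,y_1,y_2,y_3$. By Jensen's inequality, all three pairs $(x,y_l)$ lie in $\mathcal E$ with probability at least $\Ex e^3$. Choose measurably, without looking at $x$, a non-zero $c\in\R^3$ with $\sum c_lH(y_l)=0$. On the sample formed by the first $n-2$ points and $y_1,y_2,y_3$, define
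\[
w=\Bigl(-M^+\sum_lc_l\xi(y_l),\ c_1,c_2,c_3\Bigr).
\]
If all three pairs lie in $\mathcal E$, then $\sum c_l\pi(y_l)=0$, so $w$ satisfies the first $n-2$ rows and is a solution. Moreover $f_w(x)=\sum c_ls(x,y_l)=0$.

Apply Propositions \ref{prop:dich} and \ref{prop:groups} to this sample of $n+1$ points. If $w$ is sparse, some $y_l$ is within $\tau$ of another point, which has probability $O(a\tau^d)=o(1)$. If $w$ is extended, then $f_w(x)=0$ has probability $o(1)$, since $x$ is independent of the sample and of $w$. Hence $\Ex e^3\to0$, and so $\Ex e\to0$.
\end{proof}

It remains to classify sparse eigenvectors. A point \textbf{cuts} a group to which it does not belong if it is adjacent to some but not all of its members. Two groups are \textbf{linked} if the bipartite graph between them is neither empty nor complete. The link is \textbf{crossed} if there are $i,j$ in one group and $i',j'$ in the other with $i\sim i'$, $j\sim j'$, $i\not\sim j'$ and $j\not\sim i'$. In an uncrossed link, the neighbourhoods on either side form a chain under inclusion. Only groups cut by $X_i$ contribute to $f_v(X_i)$. Write $p=\sum_G(|G|-1)$, the sum being over the groups of $v$.

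\begin{lem}\label{lem:forest}
A sparse eigenvector with $\lambda\ne-1$ and $p\le4$ has a crossed link or a cycle of links.
\end{lem}
\begin{proof}
Suppose not. By \eqref{eq:row}, each support point cuts some group, so the links form a forest without isolated vertices. Consider a leaf $G$ with neighbour $G'$. The neighbourhoods in $G'$ of the points of $G$ are non-empty proper subsets forming a chain. They are not all equal, because the entries on $G$ are non-zero and sum to zero. Hence $|G'|\ge3$.

A point in the smallest of these neighbourhoods is adjacent to all of $G$. It must cut another group, so $G'$ is not a leaf. Since $p\le4$, the forest is a path with group sizes $2,3,2$. The two points of either leaf have nested neighbourhoods of sizes $1$ and $2$, so exactly one middle point cuts that leaf. Some middle point then cuts no group, a contradiction.
\end{proof}

A \textbf{frame} consists of two pairs of points with a crossed link, or of three mutually linked pairs, each pair having diameter at most $\tau$. It is \textbf{clear} if no other point cuts exactly one of its pairs. It is \textbf{null} if it is the support of a vector of $\ker A$ that sums to zero on each pair. Null frames are clear.

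A \textbf{circuit} is an eigenvector of minimal support for its eigenvalue. Given the eigenvalue, a circuit is determined up to a scalar by its support. Every eigenvector is a sum of circuits supported inside its own support.

\begin{lem}\label{lem:circ}
A.s.\ for large $n$, every sparse circuit with $\lambda\neq-1$ has at most $C(d,\vep)$ non-zero entries. Either its groups form a clear frame, or its support belongs to a family of expected size $o(n/a^\kappa)$ that does not depend on $\lambda$.
\end{lem}
\begin{proof}
Connect two groups if they are linked, or if a point outside the support cuts both. By \eqref{eq:row}, the restriction of an eigenvector to a connected component is an eigenvector. So the groups of a circuit are connected.

Expose a connected configuration with a bounded number of groups along a spanning tree. The first point has $n$ choices. Each cutting point, and the first point of each later group, lies in a shell of width $O(\tau)$ about an earlier point. It contributes a factor $O(a\tau)=L^{O(1)}$ to the expected count. Every other point contributes $O(a\tau^d)$. The expected count is therefore at most
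\begin{equation}\label{eq:count}
L^{O(1)}\,n\,a^{-(d-1)p}.
\end{equation}
For $\lceil4/\vep\rceil$ groups this is summable in $n$, which proves the first assertion.

A crossed link improves \eqref{eq:count} by a factor $O(\tau^3)$. Indeed, put $z=X_j-X_i$, $z'=X_{j'}-X_{i'}$ and $Y=X_{i'}-X_i$, with $|z|,|z'|\le t$. The sum of the squared lengths of the two non-edges exceeds that of the two edges by $2\langle z,z'\rangle$. All four squared lengths are thus $1+O(t^2)$, and
\[
|Y|=1+O(t^2),\qquad\langle Y,z\rangle=O(t^2),\qquad\langle Y,z'\rangle=O(t^2).
\]
So $(Y,z,z')$ ranges over volume $O(t^{2d+4})$, in place of $O(t^{2d+1})$.

A cycle of three or four links improves \eqref{eq:count} by $O(\sqrt\tau)$. The point closing it lies in shells about two earlier points $Y,Y'$. By Lemma \ref{lem:collar}, these meet in volume $O(\tau^{3/2}|Y-Y'|^{-1/2})$, and $|Y-Y'|^{-1/2}$ has bounded mean when $Y'$ is uniform in a shell.

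Now $5(d-1)>\kappa$, $4(d-1)\ge\kappa$ and $3(d-1)+3>\kappa$. Together with Lemma \ref{lem:forest}, these inequalities give an expected count $o(n/a^\kappa)$ when $p\ge4$, and when $p=3$ with a crossed link. By the same lemma, what remains is a triangle of pairs or two pairs with a crossed link. The frame is clear by \eqref{eq:row}.
\end{proof}

\begin{lem}\label{lem:frames}
For $n$ points, or for a Poisson number of points with mean $n$:
\begin{enumerate}
\item the expected number of frames is at most $L^{O(1)}n/a^\kappa$;
\item the expected numbers of clear frames and of null frames are both $\asymp n/a^\kappa$;
\item the expected number of pairs of distinct frames within any fixed distance is $o(n/a^\kappa)$.
\end{enumerate}
\end{lem}
\begin{proof}
The calculation for crossed links and Lemma \ref{lem:collar} bound the expected number of frames whose pairs have diameter at most $t$ by a constant times
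\begin{equation}\label{eq:frames}
n\,a^3t^{2d+4}+n\,a^5t^{3d+3}.
\end{equation}
Taking $t=\tau$ gives (1). If the widest pair has diameter between $t/2$ and $t$, the locations cutting it have volume $\gtrsim t$. Those that also cut another pair have volume $O(t^2)$. The frame is thus clear with probability at most $e^{-cat}$. Summing \eqref{eq:frames} over dyadic $t$ with this weight gives
\[
O\bigl(na^{-2d-1}+na^{2-3d}\bigr)=O(n/a^\kappa).
\]

For the lower bound take $t=1/a$. A rectangle with sides $t$ and $1-t^2/4$ induces a $4$-cycle. Give the value $1$ to the ends of one long side and $-1$ to the ends of the other.

Next take an equilateral triangle of side $1-t/4$. Replace each corner by two points, at distance $t/2$ on either side of it along the tangent to the circumcircle. The only non-edges join the clockwise point of one pair to the anticlockwise point of another, and they form a perfect matching. Give the clockwise points the value $1$ and the others $-1$.

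In both cases the vector sums to zero on each pair and is annihilated by the adjacency matrix of the frame. It lies in $\ker A$ if no other point cuts a pair, an event of probability $\gtrsim1$.

For a small constant $c$, the rectangle tolerates changes of $ct^2$ in $|Y|$ and in the components of $z,z'$ along $Y$, and of $ct$ in their other components. The triangle tolerates changes of $ct$ in its side lengths and in the three vectors joining partners. Both may be rotated freely. This recovers both terms of \eqref{eq:frames} and proves (2).

Pairs of disjoint nearby frames have expected number at most $L^{O(1)}na^{1-2\kappa}$. If two distinct frames meet, one has a point outside the other. Expose the other frame first. Each remaining point is within $\tau$ of an earlier point or in a shell of width $O(\tau)$ about one, so it contributes at most $L^{O(1)}$. At least one is exposed after its partner and contributes $O(a\tau^d)\le L^{O(1)}/a$. This proves (3).
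\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vec}]
An extended vector has $n-o(n)$ non-zero entries, and a sparse eigenvector is a sum of sparse circuits. Proposition \ref{prop:dich} and Lemma \ref{lem:circ} thus give (1). Lemmas \ref{lem:circ} and \ref{lem:frames}(2) give (2) by Markov's inequality. Part (3) follows on adding Proposition \ref{prop:noext}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\lambda_n=0$. Let $N$ be the number of null frames. Let $N^*$ be that number for the sample $X_1,\dots,X_{n^*}$, where $n^*$ is an independent Poisson variable of mean $n$. Set $\theta_n=\Ex N^*\asymp n/a^\kappa$.

By Proposition \ref{prop:noext}, $\ker A$ is \whp{} spanned by sparse circuits. Conversely, disjoint null frames give independent vectors of $\ker A$. By Lemmas \ref{lem:circ} and \ref{lem:frames}(3), $|\dim\ker A-N|$ is therefore \whp{} bounded by a variable of mean $o(\theta_n)$.

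The same holds for $|N-N^*|$. Indeed, \whp{} $|n^*-n|\le n^{2/3}$. A frame counted in only one sample then has a label within $n^{2/3}$ of $n$ as a member or as a cutting point. The expected number of such frames is at most $L^{O(1)}n^{-1/3}\theta_n$.

Divide the torus into equal cubes $Q$ of side between $1$ and $2$. Let $I_Q$ indicate that $Q$ contains the lexicographically first point of a null frame of the Poisson sample. By Lemma \ref{lem:frames} and translation invariance,
\[
\Ex\Bigl|N^*-\sum_QI_Q\Bigr|=o(\theta_n),\qquad\Ex I_Q\lesssim a^{1-\kappa}.
\]
Each $I_Q$ is independent of the family of indicators beyond a bounded distance. So $\operatorname{Var}\sum I_Q\lesssim\theta_n$, which proves (2).

By the Chen--Stein theorem \cite{AGG}, the total variation distance of $\sum I_Q$ from the Poisson law of the same mean is at most twice
\[
\sum_{Q,Q'}\Ex I_Q\,\Ex I_{Q'}+\sum_{Q\ne Q'}\Ex[I_QI_{Q'}],
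\]
where both sums run over cubes within that distance. The first sum is $O(\theta_na^{1-\kappa})$, and the second is $o(\theta_n)$ by Lemma \ref{lem:frames}(3). This proves (1). The last assertion follows by passing to subsequences.
\end{proof}

\section{Discussion and open problems}
The matrix $A$ is also \whp{} singular when $a\le n^\vep$ and $\vep$ is small. For bounded $a$ there are isolated vertices. For large $a$, a Poisson sample has a null rectangle at a prescribed location with probability at least $a^{-C(d)}$. Try $\lfloor\sqrt n\rfloor$ well separated locations. Their neighbourhoods fill a vanishing fraction of the torus, so on their union the Poisson and binomial samples are close in total variation. We have not determined the order of the nullity when $a=n^{o(1)}$, and we have not treated domains with boundary.

The eigenvalue $-1$ is excluded because Lemma \ref{lem:rank} fails for it: deleting local points can isolate a clique of order $a$ vertices. Pairs with the same closed neighbourhood have expected number of order $n/a^{d-1}$, and we expect them to be its main source.

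\begin{conj}
If \eqref{eq:hyp} holds and $n/a^{d-1}\to\infty$, the multiplicity of $-1$ is \whp{} asymptotic to the number of such pairs.
\end{conj}

Our compactness arguments give no rate of convergence and no useful bound on the least singular value. It would be interesting to know whether $\|P^{-1}\|$ is polynomial in $n$ above the threshold.

\appendix
\section{Auxiliary lemmata}
\begin{lem}\label{lem:reg}
There is $K=K(\vep)$ such that a.s., uniformly in the centre and for large $n$:
\begin{enumerate}
\item for fixed $J$, each residue class of labels modulo $J$ has density $1/J$;
\item for all $j$ and $0<t\le2$, there are $O(at^2+L)$ labels $i$ with $|X_i-X_j|\le t$ or $\bigl||X_i-X_j|-2\bigr|\le t^2$;
\item only $O(L^{11})$ points of $B_3$ have another point within $L^5/a$;
\item no ball of radius $a^{-2/3}$ contains more than $K$ points.
\end{enumerate}
\end{lem}
\begin{proof}
Parts (1) and (2) follow from Chernoff's bound, applied to rational boxes and to dyadic $t\ge a^{-1/2}$. The probability that $B_4$ contains $k$ disjoint pairs at distance at most $L^5/a$ is at most $(CL^{10})^k/k!$. A maximal family of such pairs thus has size $O(L^{10})$, and (2) gives (3). Part (4) fails with probability at most $n(Ca^{-1/3})^K$, which is summable for $K=\lceil10/\vep\rceil$.
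\end{proof}

\begin{lem}\label{lem:collar}
For small $g>0$ and $z\ne0$, put $\psi_g(z)=|z|^{-1}+\bigl(\bigl||z|-2\bigr|+g\bigr)^{-1/2}$. Then
\[
\sigma\bigl\{\omega:\bigl||\omega-z|-1\bigr|\le g\bigr\}\lesssim g\,\psi_g(z).
\]
The $g$-neighbourhoods of the unit spheres about $0$ and $z$ meet in volume $O(g^{3/2}|z|^{-1/2})$, and in volume $O(g^2)$ if $1/2\le|z|\le3/2$.
\end{lem}
\begin{proof}
We may assume $|z|\le3$. The condition confines $u=\langle\omega,z\rangle/|z|$ to within $O(g/|z|)$ of $|z|/2$. Under $\sigma$ the density of $u$ is $O((1-u^2)^{-1/2})$, which gives the first bound. Radial integration bounds the intersection by $O(g\min(1,g\psi_g(z)))$, which gives the other two.
\end{proof}

\begin{lem}\label{lem:lune}
In the notation of Lemma \ref{lem:LO}, $a(\ell^++\ell^-)\,dz\to m|\omega_1|\sigma$ weakly, and
\[
\lim_{\eta\to0}\limsup_{n\to\infty}\ a\bigl\|(\ell^\pm-\tilde\ell^\pm)^\wedge\bigr\|_\infty=0 .
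\]
\end{lem}
\begin{proof}
Let $\sigma^\pm$ be $|\omega_1|\sigma$ restricted to $\mp\omega_1>0$. Consider a line parallel to $e_1$ whose chord in the unit ball is longer than $|h|$. It meets each lune in an interval of length $|h|$ ending at the corresponding hemisphere. The other lines contribute volume $o(|h|)$. Hence, up to $o(1)$ in total variation, $a\ell^\pm\,dz$ is $m$ times the average of the translates of $\sigma^\pm$ by $-th$, $0\le t\le1$. This proves weak convergence.

It also bounds the Fourier transform in question by $m|\hat\sigma^\pm|\,|1-\hat\chi_\eta|+o(1)$. For $d\ge2$, $\hat\sigma$ vanishes at infinity. So does $\hat\sigma^\pm$, by approximating its density in $L^1(\sigma)$ with trigonometric polynomials. Finally, $\hat\chi_\eta\to1$ uniformly on compact sets.
\end{proof}

\begin{lem}[after \cite{Fal}]\label{lem:unit}
If $H,H'\subset\R^d$ are Borel and $\int_H\sigma*\one_{H'}=0$, then no density point of $H$ is at distance $1$ from a density point of $H'$.
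\end{lem}
\begin{proof}
Suppose $x,y$ are such points. Choose $x'$ uniformly within $t$ of $x$, and independently a unit vector $\omega$ uniformly within $t$ of $y-x$. Then $x'+\omega$ has density $O(t^{-d})$ and lies within $2t$ of $y$. As $t\to0$, the probability that $x'\in H$ and $x'+\omega\in H'$ tends to one. By hypothesis it is zero.
\end{proof}

\end{document}
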